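\documentclass[oneside,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{constr}{Construction}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PAD}{P_{\mathrm{AD}}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\pos}{pos}

\begin{document}

\title[Fourth-Root Convergence of ADMM-GMRES]{Fourth-Root Convergence and Parameter Dependence of ADMM-Preconditioned GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study GMRES for linear saddle-point problems, preconditioned by the alternating direction method of multipliers (ADMM). Zhang and White proved, under a normality assumption, that the iteration count on a $\kappa$-conditioned problem scales at most like $\kappa^{2/3}$ for any penalty parameter $\beta$. We remove the assumption and replace $\kappa^{2/3}$ by $\sqrt{\kappa_\beta}$, where $\kappa_\beta\le\kappa$ is a product of two restricted condition numbers. When the constraint subspace is random, one of the two factors is bounded in probability, whatever the dimension and the remaining data. The count then scales like $\min\{\sqrt{\omega}\,\kappa^{1/4},\sqrt\kappa\}$, where $\omega\ge1$ is the factor by which $\beta$ misses its tuned value, and we prove a lower bound of the same order. For $\omega=1$ this establishes the $\kappa^{1/4}$ law that had been observed numerically on random problems. The same law is derived for central-path Newton systems of nondegenerate semidefinite programs.
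\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the iterative solution of
\begin{equation}\label{eq:kkt}
\begin{bmatrix}D&0&A^T\\0&0&B^T\\A&B&0\end{bmatrix}
\begin{bmatrix}x\\z\\y\end{bmatrix}=\begin{bmatrix}r_x\\r_z\\r_y\end{bmatrix},
\qquad\text{abbreviated } Mu=r.
\end{equation}
Here $D\in\R^{n_x\times n_x}$ is symmetric positive definite, $A\in\R^{n_y\times n_x}$ has full row rank, and $B\in\R^{n_y\times n_z}$ has full column rank. These are the optimality conditions for minimizing $\frac12x^TDx-r_x^Tx-r_z^Tz$ subject to $Ax+Bz=r_y$. Interior-point methods and mixed discretizations of PDEs are common sources of such systems~\cite{BGL}.

The alternating direction method of multipliers (ADMM)~\cite{Boyd} needs only solves with $D+\beta A^TA$ and $B^TB$, where $\beta>0$ is a penalty parameter. Let $m$ and $\ell$ be the least and greatest eigenvalues of $\tilde D=(AD^{-1}A^T)^{-1}$, and let $\kappa=\ell/m$. At the tuned value $\beta=\sqrt{m\ell}$, ADMM reaches accuracy $\epsilon$ in $O(\sqrt\kappa\log\epsilon^{-1})$ steps~\cite{GB}. Away from that value it can be far slower.

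Zhang and White proposed using one ADMM step to precondition GMRES, and called the result ADMM-GMRES. Their main theorem~\cite[Thms.~7 and~9, Cor.~10]{ZW16} bounds its iteration count, for every $\beta$, by
\begin{equation}\label{eq:old}
O(\kappa^{2/3}\log\epsilon^{-1}+\kappa^{2/3}|\log\beta|),
\end{equation}
with $\sqrt\kappa$ in place of $\kappa^{2/3}$ when $\beta\notin[m,\ell]$. For $\beta\in[m,\ell]$, it assumes that the iteration matrix has a well-conditioned eigenvector basis. Their experiments show better behavior: order $\sqrt\kappa$ at every $\beta$, and order $\kappa^{1/4}$ on random problems at the tuned value~\cite{ZW16,ZW18}. No bound that holds for all problems with given $m$, $\ell$ and $\beta$ can explain the second observation, since some of these problems need order $\sqrt\kappa$ iterations~\cite[Sec.~4]{ZW18}.

\subsection{Main results}

Our first result (Theorem~\ref{thm:main}) takes the position of $\range B$ into account. For every problem and every $\beta>0$, ADMM-GMRES needs
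\begin{equation}\label{eq:new}
O\big(\sqrt{\kappa_\beta}\,\log(c_0/\epsilon)\big)\text{ iterations},\qquad \kappa_\beta=\kappa_1\kappa_2\le\kappa .
\end{equation}
The factors $\kappa_1$ and $\kappa_2$ are condition numbers restricted to $\range B$ and to its orthogonal complement, and $c_0$ does not depend on $\beta$. Nothing is assumed about eigenvectors. Even the crude estimate $\kappa_\beta\le\kappa$ lowers the exponent in \eqref{eq:old} to $1/2$ and, with right preconditioning, deletes the term $|\log\beta|$.

The main gain is that $\kappa_\beta$ can be much smaller than $\kappa$. Write $\beta=\omega^{\pm1}\sqrt{m\ell}$ with $\omega\ge1$. Let $A$ and $D$ be arbitrary, and let $\range B$ be random as in the experiments of~\cite{ZW16}. Our second result (Theorem~\ref{thm:random}) shows that, with probability $1-\delta$, the count is
\[
O\big(\delta^{-1}\min\{\sqrt\omega\,\kappa^{1/4},\sqrt\kappa\}\log(c_0/\epsilon)\big).
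\]
Our third result (Theorem~\ref{thm:lower}) shows that, for fixed $\delta$, this dependence on $\kappa$ and $\omega$ is optimal in the same random model. Thus the tuned method has fourth-root complexity, and mistuning by a factor $\omega$ costs a factor $\sqrt\omega$ until the count levels off at $\sqrt\kappa$. We have not optimized the numerical constants, and the upper and lower bounds differ in their dependence on $\delta$.

\subsection{Related ideas}

The closest earlier result is in~\cite{ZW18}. There, the $\kappa^{1/4}$ rate at $\beta=\sqrt{m\ell}$ is derived from two hypotheses: the iteration matrix is nearly normal, and its nonreal eigenvalues are better conditioned than its real ones. These hypotheses are supported by experiments and heuristic arguments. We need neither. From~\cite{ZW16,ZW18} we take the reduction to an inner iteration matrix and the use of its $J$-symmetry, which builds on~\cite{BS}. We also take from~\cite{ZW16} the idea of multiplying a Chebyshev polynomial by a monomial. Our Chebyshev polynomial is evaluated at a high power of the iteration matrix, and we bound the norm of the product directly.

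That norm bound comes from a self-improving inequality for a best constant. This device is borrowed from the work of Crouzeix and Palencia on the numerical range~\cite{CP}; see also~\cite{RS}. Here it is driven by $J$-symmetry instead of a Cauchy transform.

Several features of \eqref{eq:new} have relatives elsewhere. Momentum accelerates Douglas--Rachford splitting with a quadratic term when the step size is small enough~\cite{PSB}. The geometric mean of two strong convexity constants appears in the complexity of convex-concave problems~\cite{ZHZ}. Angles determine the rate of unaccelerated Douglas--Rachford splitting for two subspaces~\cite{Bau}.

\subsection{Definitions \& Notation}

Norms are Euclidean or spectral, $\cond(X)=\|X\|\|X^{-1}\|$, and $\preceq$ is the semidefinite order. A symmetric matrix $X$ has $\pos X$ positive eigenvalues. The set $\PP_k$ consists of the real polynomials $p$ of degree at most $k$ with $p(1)=1$. The Chebyshev polynomial of degree $j$ is $T_j$. A Gaussian matrix has independent standard normal entries. We write $n=n_y$, take $0<\epsilon\le\frac12$, and put
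\begin{equation}\label{eq:Gamma}
\gamma=\max\Big\{\frac\beta m,\frac\ell\beta\Big\}=\omega\sqrt\kappa,\qquad
\Gamma=\frac{\kappa(\gamma+1)}{\gamma+\kappa}.
\end{equation}
Since $\gamma^2\ge\kappa\ge1$, we have $\frac12\min\{\gamma,\kappa\}\le\Gamma\le\min\{\gamma,\kappa\}$.

\section{ADMM as a Preconditioner for the Saddle-Point Problem}

An ADMM step for \eqref{eq:kkt} is the map $u\mapsto u+\PAD^{-1}(r-Mu)$, where~\cite[Sec.~2.2]{ZW16}
\[
\PAD=\begin{bmatrix}D&-\beta A^TB&A^T\\0&0&B^T\\A&B&-\beta^{-1}I\end{bmatrix}.
\]

\subsection{The inner iteration matrix}

Let $\Pi_1$ be the orthogonal projector onto $\range B$, and define
\[
\Pi_2=I-\Pi_1,\qquad W_1=\tilde D(\tilde D+\beta I)^{-1},\qquad W_2=I-W_1=\beta(\tilde D+\beta I)^{-1}.
\]
With $J=\Pi_1-\Pi_2$ and $\tilde K=W_2-W_1$, set
\[
G=W_2\Pi_1+W_1\Pi_2=\tfrac12(I+\tilde KJ).
\]
This matrix is orthogonally similar to the inner iteration matrix $G_{22}$ of~\cite{ZW16}. It is unchanged when the indices $1$ and $2$ are exchanged.

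\begin{defn}[Restricted condition numbers]
For $i=1,2$, let
\[
\mu_i=\min\{v^TW_iv:\ v\in\range\Pi_i,\ \|v\|=1\},\qquad \kappa_i=\|W_i\|/\mu_i,
\]
with $\mu_i=\|W_i\|$ if $\Pi_i=0$. We write $\kappa_\beta=\kappa_1\kappa_2$.
\end{defn}

Clearly $1\le\kappa_i\le\cond(W_i)$. The parameter $\beta$ only decides how $\kappa$ is shared between these two upper bounds.

\begin{lem}\label{lem:split}
For every $\beta>0$, we have $\cond(W_1)\cond(W_2)=\kappa$ and $\max_i\cond(W_i)=\Gamma$. In particular, $\kappa_\beta\le\kappa$.
\end{lem}
\begin{proof}
The two condition numbers are $\kappa(m+\beta)/(\ell+\beta)$ and $(\ell+\beta)/(m+\beta)$. The first is nondecreasing in $\beta$, the second is nonincreasing, and they agree at $\beta=\sqrt{m\ell}$. Above that value the first equals $\Gamma$, and below it the second does.
\end{proof}

\begin{lem}\label{lem:G}
The matrix $JG$ is symmetric, $\|2G-I\|\le1$, and
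\begin{equation}\label{eq:stein}
G^TG\preceq\tfrac12(G+G^T)\preceq I-\mu_1\Pi_1-\mu_2\Pi_2 .
\end{equation}
\end{lem}
\begin{proof}
The first two claims follow from $2G-I=\tilde KJ$. Expanding $(2G-I)^T(2G-I)\preceq I$ gives the left inequality. Since $\Pi_1W_2\Pi_2=-\Pi_1W_1\Pi_2$,
\[
I-G=W_1\Pi_1+W_2\Pi_2=\Pi_1W_1\Pi_1+\Pi_2W_2\Pi_2+(\Pi_2W_1\Pi_1-\Pi_1W_1\Pi_2).
\]
The term in parentheses is skew-symmetric, which gives the right inequality.
\end{proof}

\subsection{Residuals of the accelerated method}

By ADMM-GMRES we mean unrestarted GMRES~\cite{SS} in exact arithmetic, with right preconditioner $\PAD$. Its residuals $r^{(k)}=r-Mu^{(k)}$ satisfy
\begin{equation}\label{eq:gmres}
\|r^{(k)}\|=\min_{p\in\PP_k}\|p(E)r^{(0)}\|,\qquad E=I-M\PAD^{-1}.
\end{equation}
The left-preconditioned method minimizes $\|\PAD^{-1}(r-Mu)\|$ over the same affine space. Its residual norm therefore lies between $\|r^{(k)}\|$ and $\cond(\PAD)\|r^{(k)}\|$, so our results transfer to it with this extra factor, which is also present in~\cite{ZW16}.

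The passage from $E$ to $G$ can be made at a cost that is independent of $\beta$.

\begin{prop}\label{prop:reduce}
Every eigenvalue of $G$ is an eigenvalue of $E$. For $k\ge3$,
\[
\|r^{(k)}\|\le c_0\,\|r^{(0)}\|\min_{p\in\PP_{k-3}}\|p(G)\|,
\]
where
\begin{equation}\label{eq:c0}
c_0=\max\{1,\ell\|A\|\}\,(1+\|AD^{-1}\|)+\frac{\max\{\|A\|,m^{-1}\}}{\sigma_{\min}(B)}.
\end{equation}
\end{prop}
\begin{proof}
Given any vector $r=[r_x;r_z;r_y]$, put $s=r_y-AD^{-1}r_x$ and $g=B(B^TB)^{-1}r_z$, and let $\PAD[x;z;y]=r$. The second block row gives $\Pi_1y=g$. Eliminating $x$ from the other two gives $Bz-y/\beta=W_1s$. Hence $Bz=\Pi_1W_1s+g/\beta$ and $-y/\beta=\Pi_2W_1s-g/\beta$. Since $E=(\PAD-M)\PAD^{-1}$,
\begin{equation}\label{eq:E}
Er=\begin{bmatrix}-\beta A^TBz\\0\\-y/\beta\end{bmatrix}
=RW_1s-\begin{bmatrix}A^Tg\\0\\g/\beta\end{bmatrix},
\qquad R=\begin{bmatrix}-\beta A^T\Pi_1\\0\\\Pi_2\end{bmatrix}.
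\end{equation}
Applying this formula to vectors in the range of $R$, and using $\beta W_1\tilde D^{-1}=W_2$, shows that $ER=RG$. As $R$ is injective, the first claim follows.

A second application of \eqref{eq:E} gives $E^2r=R(GW_1s+\beta^{-1}\tilde Kg)$. Because $g\in\range\Pi_1$, we have $Gg=W_2g$, and so $G\tilde Kg=G(2W_2-I)g=(2G-I)W_2g$. Therefore
\[
p(E)E^3r=R\,p(G)\,v,\qquad v=G^2W_1s+\beta^{-1}(2G-I)W_2g .
\]
By Lemma~\ref{lem:G} and $\|R\|\le\max\{1,\beta\|A\|\}$,
\[
\|R\|\|v\|\le\max\{1,\beta\|A\|\}\Big(\frac{\ell\,\|s\|}{\ell+\beta}+\frac{\|g\|}{m+\beta}\Big)\le c_0\|r\|.
\]
Now use the polynomial $z^3p(z)$ in \eqref{eq:gmres}.
\end{proof}

\section{Convergence Estimates for ADMM-GMRES}

We state the results in three parts. The first covers every problem and every parameter.

\begin{thm}[Arbitrary problems]\label{thm:main}
For every $\beta>0$, every initial point and every $k\ge0$, the iterates of ADMM-GMRES satisfy
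\[
\|Mu^{(k)}-r\|\le200\,c_0\exp\Big(-\frac{k}{24\sqrt{\kappa_\beta}}\Big)\|Mu^{(0)}-r\|,
\]
where $c_0$ is the $\beta$-independent constant in \eqref{eq:c0}.
\end{thm}

\begin{cor}
ADMM-GMRES reduces the residual by a factor $\epsilon$ within $\lceil24\sqrt{\kappa_\beta}\log(200c_0/\epsilon)\rceil$ iterations. This is $O(\sqrt\kappa\log(c_0/\epsilon))$ uniformly over $\beta\in(0,\infty)$.
\end{cor}

The other two parts concern random constraints. Only the range of $B$ affects $G$ and $\kappa_\beta$.

\begin{constr}\label{con:B}
Let $A$ and $D$ be fixed.
\begin{enumerate}
\item Draw $n_z$ uniformly from $\{1,\dots,n\}$.
\item Let $B\in\R^{n\times n_z}$ be any matrix whose range is uniformly distributed among the $n_z$-dimensional subspaces of $\R^n$.
\end{enumerate}
\end{constr}

\begin{thm}[Random constraints]\label{thm:random}
Let $A$ and $D$ be arbitrary, and let $n_\beta$ be the number of eigenvalues of $\tilde D$ in $[\beta,\infty)$.
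\begin{enumerate}
\item[(a)] Fix $\beta>0$ and $\delta\in(0,1)$, and draw $B$ by Construction~\ref{con:B}. With probability at least $1-\delta$,
\[
\kappa_\beta\le(36/\delta)^2\,\Gamma .
\]
\item[(b)] Fix $n_z$ and $j$ in $\{1,\dots,n\}$, and perform only step~(2). With probability at least $1-4e^{-j}$,
\[
\kappa_\beta\le(30n/j)^2\,\Gamma\qquad\text{simultaneously for all $\beta$ with }|n_\beta-n_z|\ge j .
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:random}
In the setting of part (a), with probability at least $1-\delta$, ADMM-GMRES reduces every initial residual by a factor $\epsilon$ in
\[
O\big(\delta^{-1}\min\{\sqrt\omega\,\kappa^{1/4},\sqrt\kappa\}\log(c_0/\epsilon)\big)\text{ iterations}.
\]
The implied constant is absolute.
\end{cor}

No smaller order in $\Gamma$ is valid for all $A$, $D$ and right-hand sides.

\begin{thm}[Lower bound]\label{thm:lower}
Fix $0<m<\ell$, $\beta>0$, $k\ge1$ and $\delta\in(0,1)$ with $\delta\Gamma\ge128$. For every sufficiently large $n$, there is a diagonal $D$ with extreme eigenvalues $m$ and $\ell$ for which the following holds. If $A=I$ and $B$ is drawn by Construction~\ref{con:B}, then with probability at least $1-\delta$ some initial residual $r^{(0)}\ne0$ gives
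\[
\|r^{(k)}\|\ge\frac{1}{2(k+1)}\exp\Big(-\frac{13k}{\sqrt{\delta\Gamma}}\Big)\|r^{(0)}\| .
\]
\end{thm}

For $\epsilon\le1/\Gamma$, the choice $k=\lfloor\frac1{52}\sqrt{\delta\Gamma}\log\epsilon^{-1}\rfloor$ makes the factor on the right exceed $\epsilon$. These problems therefore require $\Omega(\sqrt{\delta\Gamma}\log\epsilon^{-1})$ iterations.

Section~\ref{sec:random} studies the geometry and spectrum of $G$ for random $B$. Section~\ref{sec:approx} constructs polynomials that make $\|p(G)\|$ small. Section~\ref{sec:proofs} combines the two to prove the theorems.

\section{The Iteration Matrix under Random Constraints}\label{sec:random}

Let $\U,\V$ be subspaces of $\R^n$, and let $\Pi_\V$ project orthogonally onto $\V$. Define $\tau(\U,\V)$ as the least $\tau\ge0$ such that $\|v-\Pi_\V v\|\le\tau\|\Pi_\V v\|$ for all $v\in\U$, or as $\infty$ if there is none. This is the tangent of the largest angle that a vector of $\U$ makes with $\V$. One bounded tangent is enough to bring $\kappa_\beta$ down to the order of $\Gamma$.

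\begin{lem}\label{lem:angle}
Let $i\in\{1,2\}$ and $0<w\le1$. If $\V$ is spanned by eigenvectors of $W_i$ with eigenvalues at least $w$, and $\tau=\tau(\range\Pi_i,\V)$, then $\kappa_\beta\le(1+\tau^2)\Gamma/w$.
\end{lem}
\begin{proof}
A unit vector $v\in\range\Pi_i$ has $v^TW_iv\ge w\|\Pi_\V v\|^2\ge w/(1+\tau^2)$. Hence $\kappa_i\le(1+\tau^2)/w$. The other factor is at most $\Gamma$ by Lemma~\ref{lem:split}.
\end{proof}

For a random subspace, the tangent is controlled by the relative difference in dimension.

\begin{lem}\label{lem:tail}
Let $\V$ be fixed, let $\U$ be uniformly distributed with a fixed dimension $\dim\U\le\dim\V$, and put $j=\dim\V-\dim\U+1$. Then $\tau=\tau(\U,\V)$ satisfies, for all $t>0$,
\[
\Pr(\tau\ge t)\le\Big(\frac{5n}{jt}\Big)^{\min\{j,2\}},\qquad
\Pr\Big(\tau\ge\frac{21n}{j}\Big)\le2e^{-j}.
\]
\end{lem}

On the other hand, randomness does not stop the real eigenvalues of $I-G$ from filling an interval with condition number of order $\Gamma$.

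\begin{lem}\label{lem:fill}
Let $m,\ell,\beta,\delta$ be as in Theorem~\ref{thm:lower}, and put $\chi=\delta\Gamma/32$. There are an interval $\I=[a,\chi a]$ with $a>0$ and, for each $n\ge2$, a diagonal $D$ with extreme eigenvalues $m$ and $\ell$, with the following property. Let $A=I$ and draw $B$ by Construction~\ref{con:B}. Then for any $t_0,\dots,t_k\in\I$ and $\eta>0$,
\[
\liminf_{n\to\infty}\Pr\big(\text{each $t_i$ is within $\eta$ of a real eigenvalue of }I-G\big)\ge1-\delta/2 .
\]
\end{lem}

\subsection{Properties of Gaussian matrices}

We use the following known results.

\begin{prop}\label{prop:gauss}
Let $X$ be an $a\times b$ Gaussian matrix, and let $s>0$.
\begin{enumerate}
\item[(i)] The norm $\|X\|$ has mean at most $\sqrt a+\sqrt b$ and variance at most $1$. It exceeds $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$.
\item[(ii)] If $a\ge b$, then $\Pr(\sigma_{\min}(X)\le\sqrt a-\sqrt b-s)\le e^{-s^2/2}$.
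\item[(iii)] If $a\ge b$ and $j=a-b+1$, then $\Pr(\sigma_{\min}(X)\le s)\le(es\sqrt a/j)^j$.
\end{enumerate}
\end{prop}
\begin{proof}
For (i) and (ii) see~\cite[Thm.~II.13]{DS}; the variance bound is the Gaussian Poincar\'e inequality. For $b\ge2$, the proof of~\cite[Lem.~4.1]{CD} bounds the probability in (iii) by $(s\sqrt a)^j/j!$, and $j!\ge(j/e)^j$. For $b=1$, the probability is at most $(2\pi)^{-a/2}$ times the volume of a ball of radius $s$ in $\R^a$, hence at most $(s\sqrt{e/a})^a$.
\end{proof}

\begin{prop}[{\cite[Thm.~1.1]{SB}}]\label{prop:mp}
Let $X$ be an $n\times n_1$ Gaussian matrix with $n_1/n\to\alpha>0$. Let $F$ be a deterministic real diagonal matrix, of bounded norm and possibly indefinite, whose empirical eigenvalue distribution converges to $\phi$. Then the empirical eigenvalue distribution of $n_1^{-1}X^TFX$ converges almost surely to a deterministic law $\psi$. Its transform $s(z)=\int(x-z)^{-1}d\psi(x)$ satisfies
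\[
z=-\frac1s+\frac1\alpha\int\frac{f}{1+fs}\,d\phi(f)\qquad(\operatorname{Im}z>0).
\]
\end{prop}

\subsection{Proof of Lemma~\ref{lem:tail}}

\begin{proof}
If $\U=\{0\}$ or $\V=\R^n$, then $\tau=0$. Otherwise $j\le n$, and we use a splitting that is standard in randomized linear algebra~\cite{HMT}. Realize $\U$ as the range of a Gaussian matrix $[X_1;X_2]$, written in an orthonormal basis adapted to $\V\oplus\V^\perp$. The two blocks are independent, and $\tau\le\|X_2\|/\sigma_{\min}(X_1)$. By Proposition~\ref{prop:gauss}(iii),
\begin{equation}\label{eq:cond}
\Pr(\tau\ge t\mid X_2)\le\min\Big\{1,\Big(\frac{e\sqrt n\,\|X_2\|}{jt}\Big)^j\Big\}.
\end{equation}
The two dimensions of $X_2$ sum to at most $n$, so $\mathbb E\|X_2\|\le\sqrt{2n}$ and $\mathbb E\|X_2\|^2\le3n$. The first estimate follows from $\min\{1,x^j\}\le x^{\min\{j,2\}}$ and $e\sqrt3<5$.

For the second, $\|X_2\|\le\sqrt{8n}$ except with probability $e^{-n}\le e^{-j}$. On that event, \eqref{eq:cond} at $t=21n/j$ is at most $(e\sqrt8/21)^j\le e^{-j}$.
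\end{proof}

\subsection{Proof of Lemma~\ref{lem:fill}}

\begin{proof}
\emph{Choice of $D$.} The extreme eigenvalues of $W_1$ and $W_2$ are determined by $m$, $\ell$ and $\beta$. After exchanging indices if necessary, those of $W_1$ are $w_-$ and $w_+=\Gamma w_-<1$. Choosing $D$ is the same as choosing a diagonal $W_1$ with these extremes. Put
\[
h=w_+/4,\qquad \I=[2w_-,\delta h/4],\qquad
\nu=(1-\tfrac\delta2)\,\mathrm{Unif}[w_-,2w_-]+\tfrac\delta2\,\mathrm{Unif}[w_-,h].
\]
The endpoints of $\I$ have ratio $\chi\ge4$. Let $\hat W$ be diagonal, with entries in $[w_-,h]$ whose empirical distribution tends to $\nu$. Form $W_1$ by resetting two diagonal entries of $\hat W$ to $w_-$ and $w_+$.

We may generate $n_z$ as $\lceil\alpha'n\rceil$, with $\alpha'$ uniform on $(0,1)$. Whether or not the indices were exchanged, the rank $n_1$ of $\Pi_1$ then satisfies $n_1/n\to\alpha$, with $\alpha$ uniform on $(0,1)$. By Fatou's lemma, it suffices to fix $\alpha\in(\delta/2,1)$, $t\in\I$ and $0<\eta\le w_-$, and to find an eigenvalue of $I-G$ in $[t-\eta,t+\eta]$ with probability tending to one. Note that this interval lies in $(0,\frac14)$. Let $X$ be an $n\times n_1$ Gaussian matrix with the same range as $\Pi_1$, and let the columns of $Q$ be an orthonormal basis of that range.

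\emph{An inertia count.} For $0<\theta<\frac14$, consider the symmetric matrix
\[
L_\theta=(I-G-\theta I)J=(1-2\theta)\Pi_1-\big((1-\theta)I-W_1\big).
\]
It differs by a matrix of rank at most two from $(1-2\theta)QQ^T-N$, where $N=(1-\theta)I-\hat W\succ0$. By congruence with $N^{-1/2}$, the latter has as many positive eigenvalues as $(1-2\theta)Q^TN^{-1}Q$ has eigenvalues above $1$. Therefore
\begin{equation}\label{eq:inertia}
|\pos L_\theta-\pos Y_\theta|\le2,\qquad Y_\theta=\frac1{n_1}X^Tf_\theta(\hat W)X,\qquad f_\theta(w)=\frac{w-\theta}{1-\theta-w}.
\end{equation}

\emph{Zero lies in the limiting spectrum of $Y_t$.} We argue in the manner of~\cite{SC}. Write $f=f_t$, which is smooth and strictly increasing on $[w_-,h]$ and vanishes at $t$. Let $\psi$ and $s$ be given by Proposition~\ref{prop:mp} for $Y_t$, and put $u=fs/(1+fs)$. The equation for $s$ and its imaginary part give
\[
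\int u\,d\nu=\alpha(1+zs),\qquad\int|u|^2d\nu\le\alpha .
\]
Suppose that $0$ is outside the support of $\psi$. As $z\to0$, $s$ tends to a real number $s_0$, and $u$ tends $\nu$-almost everywhere to $u_0=fs_0/(1+fs_0)$. Uniform integrability and Fatou's lemma yield
\begin{equation}\label{eq:u0}
\int u_0\,d\nu=\alpha,\qquad\int u_0^2\,d\nu\le\alpha .
\end{equation}
The density of $\nu$ is bounded below on $[w_-,h]$, so square integrability prevents $1+fs_0$ from vanishing on this closed interval. It equals $1$ at $t$, so it is positive throughout.

If $s_0\ge0$, then $u_0$ can be positive only on $(t,h]$, which has measure at most $\delta/2$. By \eqref{eq:u0} and the Cauchy--Schwarz inequality, $\alpha^2\le\alpha\delta/2$. If $s_0<0$, then $|s_0|<1/f(h)$, and
\[
u_0\le fs_0\le\frac{|f(w_-)|}{f(h)}\le\frac{t}{h-t}\le\frac\delta3,
\]
so $\alpha\le\delta/3$. Both conclusions contradict $\alpha>\delta/2$. Hence $0$ is in the support of $\psi$.

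\emph{Conclusion.} For $w,\theta\in[0,\frac14]$, we have $\partial_\theta f_\theta(w)=(2w-1)/(1-\theta-w)^2\le-\frac12$. Since $\alpha<1$, Proposition~\ref{prop:gauss}(ii) gives a constant $c>0$ such that $X^TX/n_1\succeq2cI$ with probability tending to one. On that event,
\[
Y_{t-\eta}\succeq Y_t+c\eta I,\qquad Y_{t+\eta}\preceq Y_t-c\eta I .
\]
So $\pos Y_{t-\eta}-\pos Y_{t+\eta}$ is at least the number of eigenvalues of $Y_t$ in $(-c\eta,c\eta)$, and this number tends to infinity almost surely. By \eqref{eq:inertia}, $\pos L_{t-\eta}\ne\pos L_{t+\eta}$ with probability tending to one. In that case $L_\theta$ is singular for some $\theta\in[t-\eta,t+\eta]$, and this $\theta$ is an eigenvalue of $I-G$.
\end{proof}

\section{Solving the Matrix Approximation Problems}\label{sec:approx}

We now return to an arbitrary $B$. Since $G$ need not be diagonalizable, we estimate $\|p(G)\|$ without passing to an eigenvector basis.

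\subsection{Polynomials of a $J$-symmetric contraction}

The next lemma says that, after enough powers have been applied, certain nonnormal matrices obey the same polynomial bounds as symmetric ones, up to an absolute constant.

\begin{lem}\label{lem:boot}
Let $J$ be real symmetric with $J^2=I$. Let $S$ be a real matrix such that $JS$ is symmetric and
\begin{equation}\label{eq:S}
S^TS\preceq(1-d)I+dJ,\qquad 0<d\le\tfrac12 .
\end{equation}
Put $\rho=\sqrt{1-d/2}$. Then, for every real polynomial $q$ and every integer $N\ge0$,
\[
\|S^Nq(S)\|\le(1+\sqrt2)\Big(\max_{[-1,1]}|q|+\rho^N\|q(S)\|\Big).
\]
\end{lem}
\begin{proof}
Let $c$ be the least constant that can stand in place of $1+\sqrt2$ for this $S$, over all $q$ and $N$. We first show that $c$ is finite.

By \eqref{eq:S}, $\|S\|\le1$. Suppose that $Sx=\lambda x$ with $x\ne0$ and $|\lambda|^2>1-d$. Then \eqref{eq:S} forces $x^*Jx>0$. Since $\lambda x^*Jx=x^*JSx$ is real, so is $\lambda$. Moreover, $x=(S-\lambda I)y$ is impossible, because it would give $x^*Jx=y^*J(S-\lambda I)x=0$. All such eigenvalues are thus semisimple and lie in $[-1,1]$. If $Z_\lambda$ are their spectral projectors and $Z=I-\sum_\lambda Z_\lambda$, then
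\[
S^Nq(S)=\sum_\lambda\lambda^Nq(\lambda)Z_\lambda+S^NZ\,q(S).
\]
The spectral radius of $SZ$ is at most $\sqrt{1-d}<\rho$, so $\rho^{-N}\|S^NZ\|$ is bounded. Hence $c<\infty$.

Now fix $q$, and put $a=\max_{[-1,1]}|q|$ and $b=\|q(S)\|$. For a real unit vector $x$, let $x_i=S^iq(S)x$. Using $S^TJ=JS$, and then the definition of $c$ for the polynomial $q^2$, we get
\[
x_i^TJx_i=x^TJS^{2i}q(S)^2x\le c\,(a^2+\rho^{2i}b^2).
\]
By \eqref{eq:S}, therefore, $\|x_{i+1}\|^2\le(1-d)\|x_i\|^2+dc\,(a^2+\rho^{2i}b^2)$. We unroll this recursion, starting from $\|x_0\|\le b$ and using $\rho^2-(1-d)=d/2$:
\[
\|x_N\|^2\le(1-d)^Nb^2+ca^2+2c\rho^{2N}b^2\le(1+2c)(a+\rho^Nb)^2 .
\]
The minimality of $c$ gives $c^2\le1+2c$, that is, $c\le1+\sqrt2$.
\end{proof}

\subsection{Chebyshev approximation in a power of the iteration matrix}

Inequality \eqref{eq:stein} gives plain ADMM a rate of order $\min\{\mu_1,\mu_2\}$. A suitable polynomial improves the minimum to the geometric mean.

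\begin{lem}\label{lem:geo}
For every $k\ge0$,
\[
\min_{p\in\PP_k}\|p(G)\|\le164\exp\big(-k\sqrt{\mu_1\mu_2/128}\big).
\]
\end{lem}
\begin{proof}
By symmetry, assume $\mu_1\le\mu_2$. Put $b=\sqrt{1-\mu_1/2}$ and $S=G/b$. By \eqref{eq:stein}, $G^TG\preceq b^2I-\frac12\mu_2\Pi_2$, and so $S^TS\preceq I-\frac12\mu_2\Pi_2$. This is \eqref{eq:S} with $d=\mu_2/4$, for which $\rho\le e^{-\mu_2/16}$. Define
\[
h=\lceil15/\mu_2\rceil\le16/\mu_2,\qquad j=\lfloor k/(2h)\rfloor,\qquad f(z)=(z/b)^{hj}\,T_j\big((z/b)^h\big).
\]
The degree of $f$ is at most $k$. Since $\|S^h\|\le1$, the recurrence $T_{i+1}=2zT_i-T_{i-1}$ gives $\|T_j(S^h)\|\le(1+\sqrt2)^j$. Also $\rho^h\le e^{-15/16}<(1+\sqrt2)^{-1}$. Lemma~\ref{lem:boot}, with $q(z)=T_j(z^h)$ and $N=hj$, now yields
\[
\|f(G)\|\le2(1+\sqrt2).
\]

It remains to bound $f(1)$ from below. Let $\theta=\sqrt{h\mu_1/2}\le\sqrt8$. Then $b^{-h}\ge e^{\theta^2/2}\ge\cosh\theta$, so $f(1)\ge\cosh(j\theta)\ge\frac12e^{j\theta}$. Furthermore,
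\[
j\theta\ge\frac{k\theta}{2h}-\sqrt8=k\sqrt{\frac{\mu_1}{8h}}-\sqrt8\ge k\sqrt{\frac{\mu_1\mu_2}{128}}-\sqrt8 .
\]
Take $p=f/f(1)$, and note that $4(1+\sqrt2)e^{\sqrt8}<164$.
\end{proof}

\subsection{Two separated real intervals}

As $\beta$ tends to $0$ or $\infty$, one of the $\mu_i$ tends to zero and Lemma~\ref{lem:geo} degrades. In this regime the spectrum splits into two real clusters, as observed in~\cite{ZW16}. We locate the slow cluster by means of the restricted condition number.

\begin{lem}\label{lem:two}
If $\|W_i\|\le\frac13$ for some $i\in\{1,2\}$, then for every $k\ge0$,
\[
\min_{p\in\PP_k}\|p(G)\|\le10\exp\Big(-\frac{k}{3\sqrt{\kappa_i}}\Big).
\]
\end{lem}
\begin{proof}
By symmetry, take $i=1$, and put $w=\|W_1\|$. Then $\frac13I\preceq(1-2w)I\preceq\tilde K\preceq I$. The matrix $\tilde KJ$ is similar to the symmetric matrix $\tilde K^{1/2}J\tilde K^{1/2}$ through $\tilde K^{1/2}$, whose condition number is at most $\sqrt3$. Its eigenvalues are real, and their moduli lie between its extreme singular values, hence in $[1-2w,1]$. Since $\mu_2\ge\frac23>\mu_1$, inequality \eqref{eq:stein} shows that the eigenvalues of $I-G$ are at least $\mu_1$. They therefore lie in
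\[
[\mu_1,w]\cup[1-w,1].
\]
With $a=w(1-w)$, the map $t\mapsto t(1-t)$ sends the first interval into $[a/\kappa_1,a]$ and the second into $[0,a]$.

Let $j=\lfloor k/3\rfloor$. Let $q$ be the degree-$j$ Chebyshev polynomial of the interval $[a/(4\kappa_1),a]$, normalized by $q(0)=1$. Then $|q|\le2e^{-j/\sqrt{\kappa_1}}$ on that interval, and $|q|\le1$ on $[0,a]$. Define $p\in\PP_k$ by $p(1-t)=(1-t)^jq(t(1-t))$. Its modulus is at most $2e^{-j/\sqrt{\kappa_1}}$ for $t\in[\mu_1,w]$, and at most $3^{-j}\le e^{-j/\sqrt{\kappa_1}}$ for $t\in[1-w,1]$. Thus $\|p(G)\|\le2\sqrt3\,e^{-j/\sqrt{\kappa_1}}$. Finally, $j\ge k/3-1$ and $2\sqrt3\,e<10$.
\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Arbitrary problems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that, for all $k\ge0$,
\[
\min_{p\in\PP_k}\|p(G)\|\le164\exp\Big(-\frac{k}{24\sqrt{\kappa_\beta}}\Big).
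\]
If some $\|W_i\|\le\frac13$, this follows from Lemma~\ref{lem:two} and $\kappa_i\le\kappa_\beta$. Otherwise both norms exceed $\frac13$. Their sum is at least $1$, so their product is at least $\frac29$. Then $\mu_1\mu_2/128\ge1/(576\kappa_\beta)$, and the claim follows from Lemma~\ref{lem:geo}.

For $k\ge3$, the theorem now follows from Proposition~\ref{prop:reduce} and $164e^{1/8}<200$. For $k<3$, it holds because $c_0\ge1$ and the residual norms do not increase.
\end{proof}

\subsection{Random constraints}

Let $\V_1$ be spanned by the eigenvectors of $\tilde D$ with eigenvalues at least $\beta$, and let $\V_2=\V_1^\perp$. Then $W_i\succeq\frac12I$ on $\V_i$. The dimensions of $\V_1,\V_2$ sum to $n$, as do the ranks of $\Pi_1,\Pi_2$. So for at least one index, $\V_i$ has dimension no smaller than $\range\Pi_i$, and one index is all that Lemma~\ref{lem:angle} requires.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
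(a) Take $i=1$ if $n_z\le n_\beta$, and $i=2$ otherwise. Let $\tau=\tau(\range\Pi_i,\V_i)$. Conditionally on $n_z$, Lemma~\ref{lem:tail} applies with $j=|n_\beta-n_z|+1$. As $n_z$ ranges over $\{1,\dots,n\}$, the value $j=1$ occurs at most once and every other value at most twice. With $b=5n/t$,
\[
\Pr(\tau\ge t)\le\frac1n\Big(b+2\sum_{j\ge2}\min\Big\{1,\frac{b^2}{j^2}\Big\}\Big)
\le\frac1n\Big(b+2\int_0^\infty\min\Big\{1,\frac{b^2}{x^2}\Big\}dx\Big)=\frac{5b}n=\frac{25}t .
\]
Set $t=25/\delta$. With probability at least $1-\delta$, Lemma~\ref{lem:angle} gives $\kappa_\beta\le2(1+625/\delta^2)\Gamma\le(36/\delta)^2\Gamma$.

(b) Fix an ordered eigenbasis of $\tilde D$. If $n_z+j\le n$, let $\V_1'$ be spanned by the top $n_z+j$ eigenvectors. If $j\le n_z$, let $\V_2'$ be spanned by the bottom $n-n_z+j$ eigenvectors. These spaces do not depend on $\beta$. By Lemma~\ref{lem:tail}, with probability at least $1-4e^{-j}$, each of them that is defined satisfies $\tau(\range\Pi_i,\V_i')\le21n/j$.

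If $n_\beta\ge n_z+j$, then $\V_1'$ is defined and lies in $\V_1$. If $n_\beta\le n_z-j$, then $\V_2'$ is defined and lies in $\V_2$. In either case, Lemma~\ref{lem:angle} gives $\kappa_\beta\le2(1+441n^2/j^2)\Gamma\le(30n/j)^2\Gamma$.
\end{proof}

Corollary~\ref{cor:random} follows from part (a), Theorem~\ref{thm:main} and $\Gamma\le\min\{\omega\sqrt\kappa,\kappa\}$.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $D$, $\I$ and $\chi=\delta\Gamma/32\ge4$ from Lemma~\ref{lem:fill}. For distinct nodes $t_0,\dots,t_k$ with Lagrange basis polynomials $l_i$, put $\Lambda=\sum_i|l_i(0)|$. Interpolation at $t=0$ shows that
\begin{equation}\label{eq:lagr}
\max_i|p(1-t_i)|\ge1/\Lambda\qquad\text{for all }p\in\PP_k .
\end{equation}
Suppose first that the nodes are the extreme points of the degree-$k$ Chebyshev polynomial of $\I$. The signs of $l_i(0)$ alternate, as do the values of that polynomial, so
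\[
\Lambda=T_k\Big(\frac{\chi+1}{\chi-1}\Big)\le\Big(\frac{\sqrt\chi+1}{\sqrt\chi-1}\Big)^k\le e^{2.2k/\sqrt\chi}\le e^{13k/\sqrt{\delta\Gamma}} .
\]
Choose $\eta>0$ so small that moving each node by at most $\eta$ keeps the nodes distinct and at most doubles $\Lambda$. By Lemma~\ref{lem:fill}, for large $n$ and with probability at least $1-\delta$, the nodes can be moved in this way onto eigenvalues of $I-G$. Call the moved nodes $t_i$ again.

By Proposition~\ref{prop:reduce}, each $1-t_i$ is an eigenvalue of $E$. Let $y_i$ be a corresponding real unit left eigenvector. Following Bang~\cite{Bang}, choose the signs of the $y_i$ to maximize the norm of $r^{(0)}=\sum_iy_i$. Then $\|r^{(0)}-2y_i\|\le\|r^{(0)}\|$, which means that $y_i^Tr^{(0)}\ge1$. Also $\|r^{(0)}\|\le k+1$. For every $p\in\PP_k$, \eqref{eq:lagr} now gives
\[
\|p(E)r^{(0)}\|\ge\max_i|p(1-t_i)|\,y_i^Tr^{(0)}\ge\frac{e^{-13k/\sqrt{\delta\Gamma}}}{2(k+1)}\,\|r^{(0)}\| .
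\]
The theorem follows from \eqref{eq:gmres}.
\end{proof}

\section{Examples}

We close by applying the theorems to the two problem classes tested in~\cite[Sec.~7]{ZW16}. No new computations are reported.

\subsection{Random problems}

In the first class, $A$, $B$ and $D$ have independent uniformly random singular vectors and log-normal singular values, and $n_z$ is uniform. The parameter $\beta$ is either drawn independently or set to $\sqrt{m\ell}$. Conditionally on $A$, $D$ and $\beta$, this is Construction~\ref{con:B}. Hence Corollary~\ref{cor:random} applies in every dimension. At the tuned parameter, it gives $O(\delta^{-1}\kappa^{1/4}\log(c_0/\epsilon))$ iterations with probability $1-\delta$. The log-normal law plays no part in the argument.

\subsection{Newton systems for semidefinite programs}

Here $\R^n$ is a space of symmetric matrices with the Frobenius inner product, $A=I$, and $\range B$ is the span of the constraint matrices. Consider a point $XS=\zeta I$ of the central path, with the program scaled so that $\|X\|,\|S\|\le1$. The Nesterov--Todd Newton system has the form \eqref{eq:kkt}, with $D$ the map $Y\mapsto XYX/\zeta$.

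The eigenvalues $x_i$ of $X$ lie in $[\zeta,1]$, so the eigenvalues $x_ix_j/\zeta$ of $D$ lie in $[\zeta,1/\zeta]$. If the path converges to $(X^\star,S^\star)$ with both matrices nonzero, then $\kappa$ has order $\zeta^{-2}$. For the untuned choice $\beta=1$, we have $\Gamma\le\gamma\le1/\zeta$.

Fix $\xi\in(0,1]$, and let the columns of $U$ be the eigenvectors of $X$ with eigenvalues below $\xi$. The space $\V=\{Y:U^TYU=0\}$ is spanned by the eigenvectors of $D$ with $\max\{x_i,x_j\}\ge\xi$. Their eigenvalues are at least $\xi$, so $W_1\succeq\frac\xi2I$ on $\V$. With $\tau=\tau(\range B,\V)$, Lemma~\ref{lem:angle} gives the dimension-free estimate
\[
\kappa_\beta\le\frac{2(1+\tau^2)}{\xi\,\zeta}.
\]
Take $\xi$ below the least positive eigenvalue of $X^\star$. Then $\range U$ tends to $\ker X^\star$ as $\zeta\to0$, and $\V$ tends to a limit $\V^\star$. Primal nondegeneracy~\cite{AHO} is the condition $\range B\cap(\V^\star)^\perp=\{0\}$, and under it $\tau$ stays bounded. Theorem~\ref{thm:main} then gives
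\[
O\big(\zeta^{-1/2}\log(c_0/\epsilon)\big)=O\big(\kappa^{1/4}\log(c_0/\epsilon)\big)\text{ iterations}.
\]
Since $D^{-1}$ is the map $Y\mapsto SYS/\zeta$, the same argument applied to $W_2$ gives this bound under dual nondegeneracy. Either condition suffices, and strict complementarity is not needed.

\end{document}
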